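\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nd}[1]{\mathsf{#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exponentially Many Orders of Coupling Functions Can Be Needed to Predict Phase Locking in Directed Ginzburg-Landau Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask to what order in the coupling strength $\ve$ a phase reduction must be taken before it predicts the phase-locked states of $N$ identical, diffusively coupled complex Ginzburg-Landau (CGL) oscillators as $\ve\to0^+$. We consider the $N$-body reduction of Park and Wilson and the expansion of the invariant torus, both in the asymptotic phases of the uncoupled oscillators. For both, the worst case over directed networks is $2^{\Theta(N)}$ whenever the first-order coupling is strictly attractive or strictly repulsive. First, in any region whose locked states are hyperbolic and stay away from the boundary, order $C^N$ recovers their number, their positions, and the parity of their number of unstable directions, where $C$ is an absolute constant. The torus expansion also recovers their stability. Second, we construct an unweighted directed network with $N=10n+13$ oscillators and in-degrees at most three on which every order $k\le2^{n-2}$ fails to do so. For repulsive coupling, two of its oscillators lock stably in antiphase, whereas every Park--Wilson model of order $2\le k\le2^{n-2}$ has a spurious stable state in which their phase difference tends to zero with $\ve$. A network larger by a constant factor has the same property for attractive coupling.
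\end{abstract}

\section{Introduction}

Networks of self-sustained oscillators are used to model neurons, chemical reactions, and mechanical devices \cite{kuramoto}. Phase reduction replaces each oscillator by a single angle, so that phase-locked states become equilibria of a vector field on a torus. This vector field is computed as a power series in the coupling strength $\ve$, and in practice the series is cut off at some order $k$.

The classical theory takes $k=1$. It is adequate when the first-order equilibria are hyperbolic, but identical oscillators with equal coupling weights often violate this condition. Inputs can cancel and leave groups of oscillators free to rotate \cite{salova,emenheiser}, and stable equilibria can form manifolds \cite{sclosa}. Second-order terms remove the degeneracies of the mean-field complex Ginzburg-Landau (CGL) equation \cite{leon}, and they have been used to explain remote synchronization \cite{kumar,gracht} and cluster dynamics \cite{baibolatov}. Systematic procedures now reach any order \cite{gengel,park2021,gracht,mau} (see \cite{muolo} for a recent account). These procedures tell us how to compute the next term, but not when we may stop.

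Our starting point is the work of Park and Wilson \cite{park}, who extend the isostable method of \cite{wilson,park2021} to obtain $N$-body coupling functions of every order. They point out that orders $k\geq N$ bring no interactions among larger groups of oscillators. They also find, for three CGL oscillators at a fixed coupling strength, a limit cycle that the third-order model reproduces and the second-order model misses, although both contain three-body terms. It is therefore natural to ask how many orders beyond $N-1$ can be needed. The examples that we know of for identical CGL oscillators call for order two or three. We know of no lower bound that is superlinear in $N$, and of no upper bound in terms of $N$.

Here we answer this question for the locked states of CGL networks as $\ve\to0^+$. In the worst case over directed networks, and apart from one neutral surface in parameter space, the required order is exponential in $N$. The lower bound needs no tuning of parameters or weights, and it applies to the truncated models themselves, at every order up to the bound. For instance, at the CGL parameters of \cite{park} there is an unweighted network of $233$ oscillators on which each Park--Wilson model of order $2,3,\ldots,2^{20}$ has a spurious stable state for all sufficiently small $\ve>0$.

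Section \ref{sec:background} describes the two reductions and states what it means to predict the locked states. We prove the upper bound in Section \ref{sec:upper} and construct the network for the lower bound in Section \ref{sec:lower}. Section \ref{sec:attractive} makes the example stable for attractive coupling. Related work and limitations are discussed in Section \ref{sec:discussion}.

\section{Background}\label{sec:background}

\subsection{Phase and Isostable Coordinates}

In complex notation, the CGL network of \cite{park} is
\begin{equation}\label{eq:cgl}
\dot A_j=\mi A_j+(\sigma-\mi\rho)(1-|A_j|^2)A_j+\ve c\sum_{l=1}^N a_{jl}(A_l-A_j),\quad j=1,\ldots,N,
\end{equation}
where $\sigma>0$, $c=1+\mi d$, and $\rho$, $d$, $a_{jl}$ are real. We set
\begin{equation*}
\chi=\tfrac12(1-\mi\rho/\sigma),\qquad \gamma=2\bar\chi c=|\gamma|e^{\mi\alpha}.
\end{equation*}
The asymptotic phase $\theta_j$ and the isostable coordinate $\psi_j$ are given by $A_j=(1-\psi_j)^{-\chi}e^{\mi\theta_j}$. Writing $U_j=c\sum_l a_{jl}(A_l/A_j-1)$, Equation \eqref{eq:cgl} becomes
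\begin{equation}\label{eq:iso}
\dot\theta_j=1+\ve\Im(2\bar\chi U_j),\qquad \dot\psi_j=-2\sigma\psi_j+2\ve(1-\psi_j)\Re U_j.
\end{equation}
We call \eqref{eq:iso} the full model. Its first-order coupling function is $|\gamma|\sin(\theta_l-\theta_j+\alpha)$ up to an additive constant, so we call the coupling \textit{attractive} if $\Re\gamma=1-\rho d/\sigma$ is positive and \textit{repulsive} if it is negative. The values $\sigma=0.1$, $\rho=0.15$, $d=0.9$ of \cite{park} are repulsive.

\subsection{Two Ways to Eliminate the Isostable Coordinates}

It will be important to distinguish the expansion variable from the actual coupling strength, so we denote the former by $s$. Consider formal series $\psi_j=\sum_{m\geq1}s^mp_j^{(m)}(\theta)$, and expand $A_j$, $U_j$, and $h_j=\Im(2\bar\chi U_j)$ accordingly. For $\nu\in\{0,1\}$, the equation
\begin{equation}\label{eq:formal}
2\sigma\psi_j=s\left[2(1-\psi_j)\Re U_j-\nu\,\pa\psi_j\right],\qquad \pa=\sum_l h_l\frac{\pa}{\pa\theta_l},
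\end{equation}
determines the $p_j^{(m)}$ recursively as trigonometric polynomials in the phase differences. The \textit{model of order $k$} is
\begin{equation}\label{eq:model}
\dot\theta_j=1+\ve\,T_kh_j,\qquad\text{where}\quad T_k\sum_{m\geq0}s^mu_m=\sum_{m<k}\ve^mu_m.
\end{equation}

The choice $\nu=0$ is the reduction of Park and Wilson. They hold phase differences fixed while integrating the equation for each $p_j^{(m)}$. For CGL oscillators the forcing is then constant in time, so the integral divides it by $2\sigma$ and averaging changes nothing. The choice $\nu=1$ is the invariance equation for a graph $\psi=\psi(\theta)$, and gives the expansion of the invariant torus used in \cite{leon,gengel}. The two models coincide for $k\le2$.

\subsection{Phase-Locked States}

A \textit{locked state} is an equilibrium of the equations for the phase differences $\phi_j=\theta_j-\theta_1$ and, in the full model, for the isostable coordinates, which we restrict to $|\psi_j|\le1/2$. Eigenvalues and stability always refer to these variables.

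We call a compact set $\cU\subset\mathbb{T}^{N-1}$ \textit{regular} if there are fixed neighborhoods of $\cU$ and of its boundary such that, for all small $\ve>0$, every locked state of the full model with $\phi$ in the first is hyperbolic and none has $\phi$ in the second. We say that a reduced model \textit{resolves} $\cU$ if, for all small $\ve>0$, its locked states in $\cU$ have invertible Jacobians and are in bijection with those of the full model in such a way that
\begin{itemize}
\item corresponding phase differences agree up to $o(1)$ as $\ve\to0^+$, and
\item corresponding numbers of eigenvalues with positive real part have the same parity.
\end{itemize}
Given $\sigma$, $\rho$, and $d$, let $K_\nu(N)$ be the least $K$ such that all models of order $k\geq K$ resolve all regular sets of all networks with at most $N$ oscillators.

Implied constants, and the meaning of ``small $\ve$,'' may depend on the parameters, the network, $\cU$, and $k$. We write $u\asymp v$ if $u/v$ stays between two positive constants.

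\section{An Order That Suffices for Every Network}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute integer constant $C$ with the following property. Let $\cU$ be a regular set for any network \eqref{eq:cgl}, let $\nu\in\{0,1\}$, and let $k\geq C^N$. Then the model of order $k$ resolves $\cU$, with phase errors $O(\ve^{k+1-C^N})$. If $\nu=1$, its locked states in $\cU$ are hyperbolic and have the same numbers of unstable eigenvalues as the corresponding states of the full model.
\end{theorem}

\subsection{Degree Bounds}

We use the following case of quantifier elimination \cite[Theorem 14.16]{bpr}. If a subset of $\mathbb{R}^2$ is defined by a formula with one block of $n$ existential quantifiers and real polynomials of degree at most $8$, then it is also defined without quantifiers by real polynomials of degree at most $C_0^n$, for an absolute integer constant $C_0$. The next lemma is a standard type of consequence, an effective {\L}ojasiewicz inequality (cf.~\cite{solerno}).

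\begin{lemma}\label{lem:loj}
Let $Y\subset\mathbb{R}^n$ be a nonempty compact set defined by quadratic equations and inequalities. Let $P(y,\ve)$ be a polynomial of degree at most $8$ that is positive on $Y$ for all small $\ve>0$. Then there is $b>0$ such that $P\geq b\,\ve^{C_0^n}$ on $Y$ for all small $\ve>0$.
\end{lemma}

\begin{proof}
Let $u(\ve)=\min_YP(\cdot,\ve)$. Each point $(\ve,u(\ve))$ is on the boundary of the set $\{(\ve,u):\exists y\in Y,\ P(y,\ve)\le u\}$. It is therefore a zero of one of finitely many nonzero polynomials of degree at most $C_0^n$. Write such a polynomial as $u^a(Q_0(\ve)+uQ_1(\ve,u))$ with $Q_0\not\equiv0$. Since $u(\ve)$ is positive and bounded, we obtain $u(\ve)\geq b'|Q_0(\ve)|\geq b\,\ve^{C_0^n}$.
\end{proof}

To apply the lemma, let $x_1=|A_1|^2$ and $B_j=A_j/A_1$. Then $U_1=c\sum_la_{1l}(B_l-1)$ and
\begin{align*}
\dot x_1&=2\sigma x_1(1-x_1)+2\ve x_1\Re U_1,\\
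\dot B_j&=2\sigma\chi x_1(1-|B_j|^2)B_j+\ve c\sum_la_{jl}(B_l-B_j)-\ve B_jU_1.
\end{align*}
This is a vector field $V$ in $x=(x_1,B_2,\ldots,B_N)\in\mathbb{R}^{2N-1}$, polynomial of degree at most $4$ in $(x,\ve)$. Cover the set $\{\phi\in\cU,\ \psi=0\}$ by the interiors of finitely many small closed balls in $x$. By hyperbolicity,
\begin{equation*}
P=|V|^2+|(D_xV-\mi\omega)v|^2
\end{equation*}
is positive for small $\ve>0$ when $x$ is in one of the balls, $v\in\mathbb{C}^{2N-1}$ is a unit vector, and $\omega$ is real. Since $P\geq1$ for large $|\omega|$, Lemma \ref{lem:loj} applies, with fewer than $6N$ variables. It applies in the same way to $|V|^2$ near the boundary of $\cU$.

Let $\cW=(\cW_\phi,\cW_\psi)$ be the same vector field in the coordinates $(\phi,\psi)$. The change of coordinates is independent of $\ve$, and its Jacobian $S$ satisfies $V=S\cW$ and $(DV)S=S\,D\cW+O(|\cW|)$. Thus, with $M=C_0^{6N}$, there are $b,\delta>0$ such that for $|\psi|\le\delta$, all real $\omega$, and all unit vectors $v$,
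\begin{equation}\label{eq:transv}
\begin{aligned}
|\cW|+|(D\cW-\mi\omega)v|&\geq b\ve^M&&\text{if }\phi\in\cU,\\
|\cW|&\geq b\ve^M&&\text{if $\phi$ is on the boundary of }\cU.
\end{aligned}
\end{equation}

\subsection{Comparison of the Full and Reduced Models}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $C=C_0^6$, so that $k\geq M$. Write the model of order $k$ as $\dot\phi=g(\phi)$, and let $p=\sum_{m\le k}\ve^mp^{(m)}$. By \eqref{eq:formal}, the residual
\begin{equation*}
r(\phi)=\cW(\phi,p(\phi))-\big(g(\phi),\ \nu Dp(\phi)g(\phi)\big)
\end{equation*}
is $O(\ve^{k+1})$, as is its derivative. Consider $\cW^\tau=\cW-\tau r$ for $0\le\tau\le1$.

At a zero of $\cW^\tau$ with $\phi\in\cU$ and $|\psi_j|\le1/2$, we have $\psi=O(\ve)$ and $|\cW|=O(\ve^{k+1})$. By \eqref{eq:transv}, $\phi$ is interior to $\cU$ and $|(D\cW^\tau-\mi\omega)v|\geq b\ve^M/2$ for all real $\omega$ and unit $v$. Every such zero is therefore hyperbolic. By compactness and the implicit function theorem, the zeros form finitely many disjoint arcs parametrized by $\tau\in[0,1]$. Along each arc the speed is $O(\ve^{k+1-M})$ and the number of unstable eigenvalues is constant.

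It remains to compare $\cW^1$ with $g$. The function $\Xi=\cW^1_\psi-\nu Dp\,\cW^1_\phi$ vanishes on the graph $\psi=p(\phi)$. It vanishes nowhere else in $|\psi_j|\le1/2$, because $D_\psi\Xi=-2\sigma\,\mathrm{Id}+O(\ve)$. On the graph we have $\cW^1_\phi=g$, so the zeros of $\cW^1$ are the points $(\phi,p(\phi))$ with $g(\phi)=0$. At such a point,
\begin{equation*}
\begin{pmatrix}\mathrm{Id}&0\\-\nu Dp&\mathrm{Id}\end{pmatrix}D\cW^1\begin{pmatrix}\mathrm{Id}&0\\Dp&\mathrm{Id}\end{pmatrix}
=\begin{pmatrix}Dg&*\\0&-2\sigma\,\mathrm{Id}+O(\ve)\end{pmatrix}.
\end{equation*}
Hence $\det(-Dg)$ is nonzero and has the sign of $\det(-D\cW^1)$, which is the statement about parity. For $\nu=1$ the identity is a similarity, which gives the last assertion.
\end{proof}

\section{A Network That Requires Exponentially High Order}\label{sec:lower}

We now define the network $G_n$. Each oscillator $j$ has a set $\cN(j)$ of three distinct inputs, listed in Table \ref{tab:net}, with $a_{jl}=1$ for $l\in\cN(j)$ and $a_{jl}=0$ otherwise. We allow $j\in\cN(j)$. Such a term contributes nothing to diffusive coupling, so the oscillator simply has in-degree two. There are $N=10n+13$ oscillators. We measure phase differences from $\nd o$, and we call the network without its two probes the \textit{driver}.

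\begin{table}[ht]
\caption{The network $G_n$. An entry such as $2\nd a_r+\nd b_r$ means two distinct copies of $\nd a_r$ and one copy of $\nd b_r$. Copies of an oscillator have the same input set, as do the two members of each pair. The oscillators in layers $1,\ldots,2n+1$ are called \textit{gates}.}\label{tab:net}
\begin{center}
\begin{tabular}{l|l|l}
Part&Oscillators&Inputs\\
\hline
Triangle&$\nd o,\nd u,\nd u'$&$\nd o+\nd u+\nd u'$\\
First pair&$\nd w,\nd w'$&$\nd o+\nd w+\nd w'$\\
\hline
Layer 1&$\nd v$ (3 copies)&$\nd o+\nd u+\nd w$\\
&$\nd v'$&$\nd o+\nd u'+\nd w'$\\
\hline
Layer $2r$&$\nd a_r$ (3 copies)&$3\nd v$ if $r=1$, else $3\nd S_{r-1}$\\
($1\le r\le n$)&$\nd b_r$ (2 copies)&$2\nd v+\nd v'$ if $r=1$, else $\nd P_{r-1}+\nd S_{r-1}+\nd Q_{r-1}$\\
\hline
Layer $2r+1$&$\nd P_r$&$3\nd a_r$\\
($1\le r\le n$)&$\nd S_r$ (3 copies)&$2\nd a_r+\nd b_r$\\
&$\nd Q_r$&$\nd a_r+2\nd b_r$\\
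\hline
Second pair&$\nd x,\nd y$&$\nd S_n+\nd x+\nd y$\\
\hline
Probes&$+$&$\nd P_n+\nd x+\nd y$\\
&$-$&$\nd Q_n+\nd x+\nd y$
\end{tabular}
\end{center}
\end{table}

The triangle is the three-oscillator network of \cite{park}, and it will be in its splay state. The inputs of $\nd P_r,\nd S_r,\nd Q_r$ are in arithmetic progression, so each stage takes a second difference and thereby squares a small signal. The second pair cancels $\nd S_n$ exactly, which leaves the probes with very small inputs of opposite signs. We will show that every truncation of order at least two spoils this cancellation, and that it does so in the same way for both probes.

\begin{theorem}\label{thm:lower}
Let $\rho d\neq\sigma$ and $n\geq2$. The network $G_n$ has a regular set $\cU$, in which the phases of the probes are unrestricted, such that the following hold as $\ve\to0^+$.
\begin{enumerate}
\item[(i)] The full model has exactly four locked states in $\cU$, each with two eigenvalues of modulus $\asymp\ve^{2^{n+1}-1}$. For repulsive coupling, exactly one of these states is stable, and it satisfies $\theta_+-\theta_-\to\pi$.
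\item[(ii)] For $\nu\in\{0,1\}$ and $1\le k\le2^{n-2}$, the model of order $k$ does not resolve $\cU$.
\item[(iii)] For repulsive coupling, $\nu=0$, and $2\le k\le2^{n-2}$, the model of order $k$ has an asymptotically stable locked state in $\cU$ with $\theta_+-\theta_-\to0$.
\end{enumerate}
\end{theorem}

Taking $n=\lfloor(N-13)/10\rfloor$ and using Theorem \ref{thm:upper}, we obtain the growth of $K_\nu$.

\begin{corollary}
If $\rho d\neq\sigma$, $\nu\in\{0,1\}$, and $N\geq33$, then $2^{N/10-5}\le K_\nu(N)\le C^N$.
\end{corollary}

The coupling term of every oscillator in $G_n$ has the form
\begin{equation}\label{eq:form}
\ve(cI_j-\ell A_j),\qquad I_j=\sum_{l\in\cN(j)}A_l,
\end{equation}
with $\ell=3c$, so that $U_j=cI_j/A_j-\ell$. For use in Section \ref{sec:attractive}, we prove Theorem \ref{thm:lower} for \textit{arbitrary} complex $c$ and $\ell$ such that $\gamma=2\bar\chi c$ has nonzero real part. Adding one constant to all $h_j$ changes neither \eqref{eq:formal} nor the phase differences, so from now on we take
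\begin{equation*}
h_j=\Im(\gamma I_j/A_j).
\end{equation*}

\subsection{Explicit Calculations for the Full Model}\label{sec:explicit}

Let $R=1-\ve\Re\ell/\sigma$, $\Omega=1-\ve\Im(2\bar\chi\ell)$, and $A_j=\sqrt Re^{\mi\Omega t}z_j$. Then
\begin{equation}\label{eq:z}
\dot z_j=2\sigma\chi R\Big[(1-|z_j|^2)z_j+\eta e^{\mi\alpha}\sum_{l\in\cN(j)}z_l\Big],\qquad\eta=\frac{\ve|c|}{2\sigma|\chi|R}\asymp\ve.
\end{equation}
For $0\le u\le4$, let $f(u)$ be the root near $1$ of $f^3-f=\eta u$. It is analytic in $\eta u$, with $f=1+\eta u/2-3(\eta u)^2/8+\cdots$, so $f'\asymp\ve$ and $-f''\asymp\ve^2$.

We construct an equilibrium of \eqref{eq:z} for the driver. Set
\begin{equation*}
z_{\nd o}=1,\qquad z_{\nd u}=z_{\nd w}=e^{2\pi\mi/3},\qquad z_{\nd u'}=z_{\nd w'}=e^{-2\pi\mi/3}.
\end{equation*}
These five oscillators have zero total input, while $\nd v$ and $\nd v'$ receive $\pm\mi\sqrt3$. For a gate in layer $L$, set $z_j=\mi e^{\mi L\alpha}\zeta_j$, where
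\begin{equation*}
\zeta_{\nd v}=-\zeta_{\nd v'}=f(\sqrt3),\qquad\zeta_j=f\Big(\sum_{l\in\cN(j)}\zeta_l\Big)\quad\text{for }L\geq2.
\end{equation*}
The last sum tends to $1$ for $\nd b_1$ and to $3$ otherwise. Finally, let $z_{\nd x}$ and $z_{\nd y}$ be the two numbers of modulus one with $z_{\nd x}+z_{\nd y}=-z_{\nd S_n}$, labeled continuously in $\ve$.

Let $e^{\mi\theta_j^0}$ be the limit of $z_j$ as $\ve\to0$, and let $I_j^0=\sum_{l\in\cN(j)}e^{\mi\theta_l^0}$. For a gate, $\gamma I_j^0e^{-\mi\theta_j^0}$ is real and positive. For every other oscillator, including the probes, $I_j^0=0$. Thus $h_j=0$ at $s=0$, $\theta=\theta^0$. The Jacobian of the driver's $h_j$ at this point is block triangular, with the following diagonal blocks.
\begin{itemize}
\item A gate contributes $-|\gamma||I_j^0|<0$.
\item The triangle contributes the circulant matrix with entries $\Re(\gamma e^{\mi(\theta_l^0-\theta_j^0)})$. Its eigenvalues are $3\gamma/2$, $3\bar\gamma/2$, and a zero that is removed by passing to phase differences.
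\item A pair contributes the $2\times2$ matrix given by the same formula. Its trace is $2\Re\gamma$ and its determinant is $3|\gamma|^2/4$.
\end{itemize}
So $\theta^0$ is a hyperbolic locked state of the first-order driver, and it is stable if $\Re\gamma<0$.

Fix a small closed ball $\mathcal{B}$ about this state. By the implicit function theorem, for small $\ve$ the driver has exactly one locked state near $\mathcal{B}$ in each reduced model. The same is true in the full model, as we see by first solving $\dot\psi=0$ for $\psi=O(\ve)$, and there the state is the one constructed above. In each case it tends to $\theta^0$. Its eigenvalues are $\ve(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues above, together with $-2\sigma+o(1)$ in the full model. It is therefore hyperbolic, with the same number of unstable eigenvalues in all models. We take $\cU=\mathcal{B}\times\mathbb{T}^2$.

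\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\Delta_r=\zeta_{\nd a_r}-\zeta_{\nd b_r}$, so that $\Delta_1=f(3\zeta_{\nd v})-f(\zeta_{\nd v})\asymp\ve$. The arguments of $f$ at $\nd Q_r,\nd S_r,\nd P_r$ increase in steps of $\Delta_r$. Hence
\begin{equation*}
\zeta_{\nd P_r}-\zeta_{\nd S_r}\asymp\zeta_{\nd S_r}-\zeta_{\nd Q_r}\asymp\ve\Delta_r,\qquad2\zeta_{\nd S_r}-\zeta_{\nd P_r}-\zeta_{\nd Q_r}\asymp\ve^2\Delta_r^2.
\end{equation*}
The last quantity is the difference of the arguments at $\nd a_{r+1}$ and $\nd b_{r+1}$. Thus $\Delta_{r+1}\asymp\ve^3\Delta_r^2$, and $\Delta_r\asymp\ve^{2^{r+1}-3}$.

Let $\vartheta_*=\pi/2+(2n+2)\alpha$. The probes receive $z_{\nd P_n}-z_{\nd S_n}$ and $z_{\nd Q_n}-z_{\nd S_n}$, so they are locked exactly when
\begin{equation*}
(|z_\pm|^2-1)z_\pm=\pm\delta_\pm e^{\mi\vartheta_*},\qquad\text{where }\delta_\pm\asymp\ve^2\Delta_n\asymp\ve^{2^{n+1}-1}.
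\end{equation*}
Each equation has exactly two solutions with $|\psi_\pm|\le1/2$. They have the form $z_\pm=\zeta e^{\mi\vartheta_*}$, with $\zeta$ real and close to $1$ or $-1$. The planar linearization of \eqref{eq:z} there has trace $\sigma R(2-4\zeta^2)\to-2\sigma$ and determinant
\begin{equation*}
|2\sigma\chi R|^2(3\zeta^2-1)(\zeta^2-1),\qquad\text{with }\zeta^2-1=\pm\delta_\pm/\zeta.
\end{equation*}
One eigenvalue is therefore close to $-2\sigma$. The other has modulus $\asymp\delta_\pm$ and is negative exactly when $\pm\zeta>0$. Probe $+$ is thus stable near $\vartheta_*$, probe $-$ is stable near $\vartheta_*+\pi$, and each has one unstable eigenvalue at the opposite phase. This proves that $\cU$ is regular and gives (i).
\end{proof}

\subsection{Expansions in the Reduced Model}

For the formal series defined by \eqref{eq:formal}, write $\bm A_j=(A_j,\pa A_j,\pa^2A_j,\ldots)$ and $\bm I_j=\sum_{l\in\cN(j)}\bm A_l$. (For $\nu=0$ only the first entries matter.) All oscillators respond to these sequences by one and the same rule. The following lemma, proved in Appendix \ref{a:response}, records what we need to know about it.

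\begin{lemma}\label{lem:response}
Let $\bm J=(J_0,J_1,\ldots)$. There are power series $\cF(\bm J,\vartheta)$ and $\cG_\mu(\bm J,\vartheta)$, $\mu\geq0$, in $s$, each coefficient of which is a polynomial in $e^{\pm\mi\vartheta}$ and finitely many $J_\mu$, $\bar J_\mu$, such that with $\cG=(\cG_0,\cG_1,\ldots)$,
\begin{equation*}
h_j=\cF(\bm I_j,\theta_j),\qquad\bm A_j=\cG(\bm I_j,\theta_j)\qquad\text{for every }j.
\end{equation*}
They have the following properties.
\begin{enumerate}
\item[(a)] $s\cF$ is a power series in $s$, the quantities $\xi_\mu=s^{\mu+1}cJ_\mu e^{-\mi\vartheta}/(2\sigma)$, and their conjugates.
\item[(b)] For each $k\geq1$ there is $m$ with $m\le k\le2m-1$ such that the monomial $\xi_0^m$ has a nonzero coefficient in this series.
\item[(c)] If $\nu=0$, every coefficient of $\cF$ has mean zero in $\vartheta$.
\end{enumerate}
\end{lemma}

Now fix $k$ and consider the driver's locked state in the model of order $k$. At the splay state of the triangle, its three series $\psi_j$ agree by symmetry, so $I_j=0$ and $h_j=0$ for these three oscillators. The triangle is therefore exactly in the splay state. Fixing $\theta_{\nd o}=0$, the locked phases $\theta_j(\ve)$ of the driver are analytic in $\ve$ and satisfy
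\begin{equation}\label{eq:locked}
T_kh_j=0,\qquad\theta_j(0)=\theta_j^0.
\end{equation}

We substitute these phases into all of the driver's series. The results lie in the ring $\mathbb{C}[[s,\ve]]$. Let $\mm^M$ denote the ideal of series with no terms of total degree less than $M$, and say that a sequence lies in $\mm^M$ if each entry does. The operator $T_k$ is linear over $\mathbb{C}[[\ve]]$ and maps $\mm^M$ to series that are $O(\ve^M)$. Since $h_l\in\mm$ throughout the driver, the definition of $\pa$ gives
\begin{equation}\label{eq:base}
\bm A_j\equiv(e^{\mi\theta_j^0},0,0,\ldots)\pmod\mm.
\end{equation}
Copies of a gate have the same $\theta_j(\ve)$ and $\bm A_j$ by uniqueness. We first check that truncation does not interfere with the squaring.

\begin{lemma}\label{lem:square}
For $1\le r\le n$, the differences $\bm A_{\nd a_r}-\bm A_{\nd b_r}$, $\bm A_{\nd P_r}-\bm A_{\nd S_r}$, and $\bm A_{\nd Q_r}-\bm A_{\nd S_r}$ lie in $\mm^{2^{r-1}}$.
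\end{lemma}

\begin{proof}
Consider two gates with inputs $\bm I$ and $\bm I+\bm\Delta$, where $\bm\Delta\in\mm^M$ with $M\geq1$, and with locked phases $\theta$ and $\theta+\tau$, where $\tau=O(\ve)$. The series $\Lambda=T_k\cF_\vartheta(\bm I,\theta)$ has constant term $-|\gamma||I^0|\neq0$. Subtracting the two equations \eqref{eq:locked} gives $\tau(\Lambda+O(\ve))=O(\ve^M)$, so $\tau=O(\ve^M)$. Taylor's formula then yields
\begin{align}
\Lambda\tau+T_k[\cF_{\bm J}\bm\Delta]&=O(\ve^{2M}),\label{eq:tau}\\
\cG(\bm I+\bm\Delta,\theta+\tau)-\cG(\bm I,\theta)&\equiv\cG_{\bm J}\bm\Delta+\cG_\vartheta\tau\pmod{\mm^{2M}},\label{eq:out}
\end{align}
where the derivatives are taken at $(\bm I,\theta)$ and are real-linear in $\bm\Delta$. In particular, the outputs differ by an element of $\mm^M$.

By \eqref{eq:base}, $\bm A_{\nd a_1}-\bm A_{\nd b_1}\in\mm$. Suppose that $\bm\Delta=\bm A_{\nd a_r}-\bm A_{\nd b_r}\in\mm^M$. The inputs of $\nd P_r$ and $\nd Q_r$ differ from that of $\nd S_r$ by $\pm\bm\Delta$, so their outputs differ from $\bm A_{\nd S_r}$ by elements of $\mm^M$. Adding the two instances of \eqref{eq:tau} shows that their phase shifts sum to $O(\ve^{2M})$. Adding the two instances of \eqref{eq:out} then gives
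\begin{equation*}
\bm A_{\nd P_r}+\bm A_{\nd Q_r}-2\bm A_{\nd S_r}\in\mm^{2M}.
\end{equation*}
This is the difference of the inputs of $\nd b_{r+1}$ and $\nd a_{r+1}$, so their outputs differ by an element of $\mm^{2M}$. The lemma follows by induction.
\end{proof}

\subsection{Phase Equations of the Probes}

We next bound from below the error that truncation makes in the cancellation by the second pair.

\begin{lemma}\label{lem:probe}
Let $\nu\in\{0,1\}$ and $2\le k\le2^{n-2}$. There are an integer $\kappa\le2k$ and a real trigonometric polynomial $E\not\equiv0$ such that, in the model of order $k$ with the driver locked, both probes obey
\begin{equation}\label{eq:probe}
\dot\phi_\pm=\ve^\kappa\big(E(\phi_\pm)+O(\ve)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm J=\bm A_{\nd S_n}+\bm A_{\nd x}+\bm A_{\nd y}$ be the input of the second pair. It lies in $\mm$ by \eqref{eq:base}, so we may write $J_0\equiv\beta s+\beta'\ve\pmod{\mm^2}$. From \eqref{eq:formal}, at $\theta=\theta^0$ we have
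\begin{equation*}
A_l=e^{\mi\theta_l^0}\big(1+\chi p_l^{(1)}s+\cdots\big),\qquad\sigma p_l^{(1)}=\Re\big(cI_l^0e^{-\mi\theta_l^0}\big)-\Re\ell.
\end{equation*}
In the sum over $l=\nd S_n,\nd x,\nd y$, the terms containing $\ell$ cancel. Since $I_{\nd x}^0=I_{\nd y}^0=0$ and $I^0_{\nd S_n}e^{-\mi\theta^0_{\nd S_n}}=3e^{-\mi\alpha}$,
\begin{equation*}
\beta=\frac{3\chi}{\sigma}e^{\mi\theta^0_{\nd S_n}}\Re(ce^{-\mi\alpha})\neq0,
\end{equation*}
because $ce^{-\mi\alpha}=|\gamma|/(2\bar\chi)$ has positive real part. As $k\geq2$, the terms of order $\ve$ in \eqref{eq:locked} give $\Im(\gamma(\beta+\beta')e^{-\mi\theta_j^0})=0$ for $j=\nd x,\nd y$. These two phases differ by $\pm2\pi/3$, so $\beta'=-\beta$ and
\begin{equation}\label{eq:J0}
J_0\equiv\beta(s-\ve)\pmod{\mm^2}.
\end{equation}

Choose $m$ as in Lemma \ref{lem:response}(b), and consider the coefficient of $e^{-\mi m\vartheta}$ in $s\cF(\bm J,\vartheta)$. A monomial that contributes to it contains at least $m$ unconjugated factors $\xi_\mu$, and each $\xi_\mu$ or $\bar\xi_\mu$ has a coefficient in $s\,\mm^{\mu+1}$. Every such monomial other than $\xi_0^m$ therefore contributes an element of $s\,\mm^{2m}$. By \eqref{eq:J0}, the coefficient of $e^{-\mi m\vartheta}$ in $\cF(\bm J,\vartheta)$ is a nonzero constant times $s^{m-1}(s-\ve)^m$, modulo $\mm^{2m}$. This polynomial vanishes at $s=\ve$, but its truncation is
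\begin{equation*}
T_k\left[s^{m-1}(s-\ve)^m\right]=\ve^{2m-1}\sum_{a=0}^{k-m}(-1)^{m-a}\binom ma=(-1)^k\binom{m-1}{k-m}\ve^{2m-1},
\end{equation*}
which is nonzero because $0\le k-m\le m-1$.

Now $T_k\cF(\bm J,\vartheta)$ is a trigonometric polynomial whose coefficients are analytic in $\ve$. We have shown that it equals $\ve^{\kappa-1}(E(\vartheta)+O(\ve))$ for some $E\not\equiv0$ and $\kappa\le2m\le2k$. The probes obey $\dot\phi_\pm=\ve T_k\cF(\bm I_\pm,\phi_\pm)$, and $\bm I_\pm-\bm J\in\mm^{2^{n-1}}$ by Lemma \ref{lem:square}. Replacing $\bm I_\pm$ by $\bm J$ thus changes $\dot\phi_\pm$ by $O(\ve^{2^{n-1}+1})$. Since $\kappa\le2^{n-1}$, this proves \eqref{eq:probe}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
For $k=1$ the driver locks at $\theta^0$, where $I_\pm^0=0$. Every position of the probes is then locked, so $\cU$ is not resolved.

Let $k\geq2$, and suppose that $\cU$ is resolved. The locked states in $\cU$ are given by the product of the zero sets of the two equations \eqref{eq:probe}. By Section \ref{sec:explicit}, each equation must have exactly two zeros, both simple, tending to $\vartheta_*$ and $\vartheta_*+\pi$. Choose any other angle at which $E\neq0$. For small $\ve$, the two right-hand sides have the same sign there, so their slopes at the zeros near $\vartheta_*$ have the same sign. At the locked state near $(\vartheta_*,\vartheta_*)$, the probes thus contribute zero or two unstable eigenvalues. In the full model they contribute exactly one. The driver contributes equally in both models, so the parities differ, which is a contradiction.
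\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
By Lemma \ref{lem:response}(c), $E$ has mean zero, so it changes from positive to negative at some angle $\vartheta_0$. For small $\ve$, each right-hand side in \eqref{eq:probe} is a nonzero trigonometric polynomial. It has an isolated zero, tending to $\vartheta_0$, at which it changes from positive to negative. The flow points inward at the ends of every sufficiently small interval about this zero, and it still does so when the driver is close enough to its locked state. The driver's state is exponentially stable for repulsive coupling, so the combined state is asymptotically stable.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item By Theorem \ref{thm:upper}, the spurious states disappear at sufficiently high order. The example is thus a failure of the first $2^{n-2}$ models on a question that the series does eventually answer.
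\item Part (i) also constrains methods other than \eqref{eq:model}. With the driver locked, the full model has $\dot\phi_+=O(\ve^{2^{n+1}-1})$ throughout $|\psi_+|\le1/2$. Detuning this probe by $\ve^{k+1}$, with $k+1<2^{n+1}-1$, therefore destroys all four locked states. Knowledge of the vector field up to an unspecified error $O(\ve^{k+1})$ cannot decide whether they exist.
\item Conversely, taking $v$ to be an eigenvector in \eqref{eq:transv} shows that every eigenvalue of a locked state in a regular set satisfies $|\Re\lambda|\geq b\,\ve^{C^N}$.
\end{itemize}

\section{Attractive Coupling}\label{sec:attractive}

For attractive coupling, which includes the case $\rho=d=0$, Theorem \ref{thm:lower}(ii) applies but the driver is unstable. We can restore stability by replacing each oscillator with a twisted hexagon.

Let $\Re\gamma>0$, and fix an integer $q>12|\gamma|/\Re\gamma$. The network $\widetilde G_n$ has oscillators $(j,a,b)$ with $j\in G_n$, $a\in\mathbb{Z}_6$, and $1\le b\le q$. Oscillator $(j,a,b)$ receives unit weights from $(j,a\pm1,b')$ for all $b'$, and from $(l,a+3,b)$ for all $l\in\cN(j)$. Let $\Sigma$ be the subspace $A_{(j,a,b)}=e^{\mi\pi a/3}A_j$, or the corresponding subtorus in a reduced model.

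\begin{theorem}
Let $\rho d<\sigma$, $n\geq3$, and $\ve>0$ be small. The full model on $\widetilde G_n$, which has $6q(10n+13)$ oscillators, has an exponentially stable locked state in $\Sigma$ with $\theta_+-\theta_-\to\pi$. For $\nu=0$ and $2\le k\le2^{n-2}$, the model of order $k$ has an asymptotically stable locked state in $\Sigma$ with $\theta_+-\theta_-\to0$. A fixed neighborhood of this state contains no stable locked state of the full model.
\end{theorem}

\begin{proof}
The set $\Sigma$ is the fixed-point set of the symmetries that permute $b$ and that shift $a$ while rotating all phases by a multiple of $\pi/3$. It is therefore invariant in the full and reduced models. On $\Sigma$ the coupling term is $\ve(-cI_j-(q+3)cA_j)$. This has the form \eqref{eq:form} with $\gamma$ replaced by $-\gamma$, so it is repulsive. By uniqueness in \eqref{eq:formal}, reduction commutes with restriction to $\Sigma$. Parts (i) and (iii) of Theorem \ref{thm:lower} thus hold within $\Sigma$.

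For transverse stability, consider the first-order Jacobian, divided by $\ve$, at any point of the subtorus. By symmetry it preserves the space of perturbations that sum to zero over $(a,b)$ for each $j$. It is block triangular, with one block for each gate, probe, or pair and one for the triangle. The edges from $(j,a\pm1,b')$ contribute a matrix whose symmetric part is $-\tfrac12\Re\gamma$ times their graph Laplacian. The nonzero eigenvalues of this Laplacian are $q,2q,3q,4q$. Within a diagonal block, the remaining edges contribute absolute row and column sums at most $6|\gamma|$, and hence a matrix of norm at most $6|\gamma|$. All transverse eigenvalues therefore have real part at most $-\tfrac q2\Re\gamma+6|\gamma|<0$.

As in Section \ref{sec:explicit}, every locked state in $\Sigma$ is then linearly stable in the transverse directions for small $\ve$, in the full and reduced models. By the center manifold theorem, asymptotic stability within $\Sigma$ implies asymptotic stability. Finally, after solving $\dot\psi=0$, the transverse component of the locking equations divided by $\ve$ vanishes on the subtorus and has a uniformly invertible transverse derivative there. All locked states of the full model in a fixed neighborhood of the subtorus thus lie in $\Sigma$, and the last assertion follows from Theorem \ref{thm:lower}(i).
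\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that, for $\rho d\neq\sigma$, the order needed to resolve the hyperbolic locked states of $N$ weakly coupled CGL oscillators is $2^{\Theta(N)}$ in the worst case over directed networks. The observation in \cite{park} that $N$-body terms may need further corrections therefore holds with an exponential gap. The gap is not caused by holding phases fixed during the elimination, because it persists for the expansion of the invariant torus. Nor is it caused by averaging or by discarding isostable coordinates, since neither introduces an error for this model. It comes from truncating a cancellation that involves both amplitudes and phases.

Nicks, Allen, and Coombes \cite{nicks} found that keeping the isostable coordinates predicts bifurcations of the mean-field CGL equation more accurately than second- and third-order phase models. Our example points in the same direction at very high order. Its locked states are found by solving one cubic at a time when amplitudes are kept exactly, yet the number of orders needed grows exponentially once they are eliminated.

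Several ingredients of the construction have precedents. States in which inputs cancel exactly are studied in \cite{salova,emenheiser}. Sclosa \cite{sclosa} relates such cancellations in Kuramoto networks to polygonal linkages and uses twisted hexagons to make them stable, and our pairs and Section \ref{sec:attractive} use the same devices. Repeated squaring is the standard source of exponentially large {\L}ojasiewicz exponents \cite{kollar}, and a related phenomenon occurs in infinitesimal mechanisms \cite{tarnai}. Squaring alone gives only the small eigenvalues in Theorem \ref{thm:lower}(i). It does not show that a truncated model is wrong, since truncated models also square small signals (Lemma \ref{lem:square}). That conclusion requires Lemma \ref{lem:probe}, which exhibits a nonzero error at every order in the range.

\subsection{Limitations}

Our networks are directed and specially designed, and we do not know whether the lower bound holds for undirected graphs. The oscillators must be identical and the weights equal, although $\sigma$, $\rho$, and $d$ are free apart from the condition $\rho d\neq\sigma$. The true locking rates are far too slow to observe for large $n$, so the example limits what can be guaranteed about a reduction and says little about typical simulations. We have not estimated how small $\ve$ must be, and the bases $2^{1/10}$ and $C$ in our two bounds do not match.

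For the Park--Wilson reduction, Theorem \ref{thm:upper} gives only the parity of the number of unstable directions. For the torus expansion, we have shown that the low-order models fail to resolve $\cU$, but not that they fail through a stable in-phase state. Reductions in $\ve$-dependent phase coordinates \cite{gracht} are covered only by the second remark in Section \ref{sec:lower}. Finally, the upper bound uses the fact that locked states solve polynomial equations. Whether any function of $N$ bounds the order needed to predict limit cycles of the phase differences remains open.

\appendix

\section{Response of a Single Oscillator}\label{a:response}

We prove Lemma \ref{lem:response}. Among series of the kind described there, we seek a real series $\Psi=O(s)$ and put
\begin{gather*}
\cG_0=(1-\Psi)^{-\chi}e^{\mi\vartheta},\qquad W=cJ_0/\cG_0,\qquad\cF=\Im(2\bar\chi W),\\
\hat\pa=\cF\frac{\pa}{\pa\vartheta}+\sum_{\mu\geq0}\left(J_{\mu+1}\frac{\pa}{\pa J_\mu}+\bar J_{\mu+1}\frac{\pa}{\pa\bar J_\mu}\right).
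\end{gather*}
The equation
\begin{equation}\label{eq:universal}
2\sigma\Psi=s\left[2(1-\Psi)\Re(W-\ell)-\nu\,\hat\pa\Psi\right]
\end{equation}
determines $\Psi$ one power of $s$ at a time. We define $\cG_\mu=\hat\pa^\mu\cG_0$.

Substitute $J_\mu=\pa^\mu I_j$ and $\vartheta=\theta_j$. If $\Psi$ agrees with $\psi_j$ modulo $s^M$, then $\cF$ agrees with $h_j$ modulo $s^M$, and so does $\hat\pa\Psi$ with $\pa\psi_j$ by the chain rule. Comparing \eqref{eq:universal} with \eqref{eq:formal} gives agreement of $\Psi$ and $\psi_j$ modulo $s^{M+1}$. By induction, $\Psi$ becomes $\psi_j$ and $\cF$ becomes $h_j$. The substitution then carries $\hat\pa$ to $\pa$, so $\cG_\mu$ becomes $\pa^\mu A_j$.

\subsection{Highest Fourier Modes}

Let $Y=\xi_0(1-\Psi)^\chi$. Then
\begin{equation*}
sW=2\sigma Y,\qquad s\cF=4\sigma\Im(\bar\chi Y),\qquad s\hat\pa\xi_\mu=\xi_{\mu+1}-\mi(s\cF)\xi_\mu.
\end{equation*}
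Iterating \eqref{eq:universal} from $\Psi=0$ therefore produces only power series in $s$, $\xi_\mu$, and $\bar\xi_\mu$. This proves (a).

For (b), regard these quantities as independent variables and set all of them to zero except $\xi=\xi_0$. This operation is compatible with the derivation $s\hat\pa$, which maps each discarded variable into the ideal that the discarded variables generate. Now $\Psi$ and $Y$ are power series in $\xi$, and $\bar Y$ becomes zero. We obtain $s\cF=-2\mi\sigma\bar\chi Y$ and $s\hat\pa\xi=-2\sigma\bar\chi Y\xi$, and \eqref{eq:universal} becomes
\begin{equation}\label{eq:top}
\Psi=(1-\Psi)Y+\nu\bar\chi Y\xi\Psi'.
\end{equation}
We must find $m$ with $m\le k\le2m-1$ for which the Taylor coefficient $Y_m$ is nonzero.

Let $X=\Psi/(1-\Psi)$. Logarithmic differentiation of $Y=\xi(1-\Psi)^\chi$ gives
\begin{equation}\label{eq:log}
\xi Y'-Y=-\chi Y\frac{\xi\Psi'}{1-\Psi}=-\chi Y\frac{\xi X'}{1+X}.
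\end{equation}
Dividing \eqref{eq:top} by $1-\Psi$ then gives $X=Y-\nu(\bar\chi/\chi)(\xi Y'-Y)$. In terms of coefficients, $X_a=\lambda_aY_a$ with $\lambda_a=1-\nu(a-1)\bar\chi/\chi$. Multiplying \eqref{eq:log} by $1+X$, we arrive at
\begin{equation}\label{eq:rec}
Y_1=1,\qquad(m-1)Y_m=-\sum_{\substack{a+b=m\\a,b\geq1}}\lambda_a(b-1+\chi a)Y_aY_b.
\end{equation}

Let $m$ be the largest index not exceeding $k$ with $Y_m\neq0$, and suppose that $2m\le k$. Then $Y_{m+1}=\cdots=Y_{2m}=0$, and \eqref{eq:rec} at index $2m$ reduces to
\begin{equation*}
\lambda_m(m-1+\chi m)Y_m^2=0.
\end{equation*}
The middle factor has positive real part, so $\lambda_m=0$. Since $|\bar\chi/\chi|=1$, this forces $m=2$. But if $\lambda_2=0$, then \eqref{eq:rec} gives $Y_2=-\chi$ and $2Y_3=\chi(1+\chi)\neq0$, contradicting $Y_{m+1}=0$. Hence $k\le2m-1$, which proves (b).

\subsection{Mean of the Park--Wilson Response}

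Let $\nu=0$, let $L=-\log(1-\Psi)$, and let a prime now denote $\pa/\pa\vartheta$. From $W=cJ_0e^{-\chi L-\mi\vartheta}$ we have $W'=-(\chi L'+\mi)W$. Multiplying by $2\bar\chi$ and taking real parts gives
\begin{equation*}
\cF=\Re(2\bar\chi W)'+2|\chi|^2L'\Re W.
\end{equation*}
Equation \eqref{eq:universal} says that $s\Re W=\sigma(e^L-1)+s\Re\ell$. Therefore
\begin{equation*}
s\cF=\left[s\Re(2\bar\chi W)+2|\chi|^2\big(\sigma(e^L-L)+sL\Re\ell\big)\right]'.
\end{equation*}
Every coefficient of the bracket is periodic in $\vartheta$, which proves (c).\qed

\begin{thebibliography}{99}

\bibitem{baibolatov} Y.~Baibolatov, O.~E. Omel'chenko, and M.~Rosenblum. Cluster dynamics in a two-group Stuart-Landau model analyzed by the second-order phase reduction. arXiv:2606.04668.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \textit{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

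\bibitem{emenheiser} J.~Emenheiser, A.~Salova, J.~Snyder, J.~P. Crutchfield, and R.~M. D'Souza. Network and phase symmetries reveal that amplitude dynamics stabilize decoupled oscillator clusters. arXiv:2010.09131.

\bibitem{gengel} E.~Gengel, E.~Teichmann, M.~Rosenblum, and A.~Pikovsky. High-order phase reduction for coupled oscillators. arXiv:2007.14077.

\bibitem{gracht} S.~von der Gracht, E.~Nijholt, and B.~Rink. A parametrisation method for high-order phase reduction in coupled oscillator networks. arXiv:2306.03320.

\bibitem{kollar} J.~Koll\'ar. An effective {\L}ojasiewicz inequality for real polynomials. \textit{Period. Math. Hungar.} 38 (1999).

\bibitem{kumar} M.~Kumar and M.~Rosenblum. Two mechanisms of remote synchronization in a chain of Stuart-Landau oscillators. \textit{Phys. Rev. E} 104 (2021), 054202.

\bibitem{kuramoto} Y.~Kuramoto. \textit{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

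\bibitem{leon} I.~Le\'on and D.~Paz\'o. Phase reduction beyond the first order: the case of the mean-field complex Ginzburg-Landau equation. \textit{Phys. Rev. E} 100 (2019), 012211.

\bibitem{mau} E.~T.~K. Mau, M.~Rosenblum, and A.~Pikovsky. High-order phase reduction for coupled 2D oscillators. arXiv:2307.14711.

\bibitem{muolo} R.~Muolo, H.~Nakao, and C.~Bick. Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design. arXiv:2609.20632.

\bibitem{nicks} R.~Nicks, R.~Allen, and S.~Coombes. Insights into oscillator network dynamics using a phase-isostable framework. arXiv:2310.02725.

\bibitem{park2021} Y.~Park and D.~Wilson. High-order accuracy computation of coupling functions for strongly coupled oscillators. \textit{SIAM J. Appl. Dyn. Syst.} 20 (2021).

\bibitem{park} Y.~Park and D.~Wilson. $N$-body oscillator interactions of higher-order coupling functions. arXiv:2308.07425.

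\bibitem{salova} A.~Salova and R.~M. D'Souza. Decoupled synchronized states in networks of linearly coupled limit cycle oscillators. arXiv:2006.06163.

\bibitem{sclosa} D.~Sclosa. Kuramoto networks with infinitely many stable equilibria. arXiv:2207.08182.

\bibitem{solerno} P.~Solern\'o. Effective {\L}ojasiewicz inequalities in semialgebraic geometry. \textit{Appl. Algebra Engrg. Comm. Comput.} 2 (1991).

\bibitem{tarnai} T.~Tarnai. Higher-order infinitesimal mechanisms. \textit{Acta Tech. Acad. Sci. Hungar.} 102 (1989).

\bibitem{wilson} D.~Wilson and B.~Ermentrout. Phase models beyond weak coupling. \textit{Phys. Rev. Lett.} 123 (2019), 164101.

\end{thebibliography}

\end{document}
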